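# The General Iterative Method Has No Objective Function in Non-Hilbert Smooth Banach Spaces of Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Hilbert space, and for gradient data, the limit of the general iterative method of Marino and Xu minimizes a function that does not depend on the fixed point set. We ask what the limit minimizes in a smooth Banach space. Suppose that the space has dimension at least three and that its norm does not come from an inner product. We prove that, for every Lipschitzian strongly accretive mapping, a function minimized on each line by the solution of the associated variational inequality is constant outside one point. No regularity of the function is assumed. For affine data in smooth strictly convex spaces, we determine all cases in which an objective exists. For sunny nonexpansive retractions, we also study the best factor up to which a homogeneous function can be minimized. Among smooth spaces of dimension at least two, this factor is 1 exactly in Hilbert spaces and planes, is below the trivial value 2 exactly in Q-convex spaces, and equals Franchetti's constant in infinite-dimensional $L^p$, $1<p<\infty$.

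## 1. Introduction

Throughout, $E$ is a real smooth Banach space with $\dim E\ge2$. Its normalized duality mapping $J:E\to E^*$ is determined by
$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2. \tag{1.1}$$
It is the Gâteaux derivative of $\frac12\|\cdot\|^2$, it satisfies $J(tx)=tJx$ for $t\in\mathbb R$, and $(x,y)\mapsto\langle x,Jy\rangle$ is continuous. We call $E$ a Hilbert space only if its given norm comes from an inner product. Lines need not pass through the origin.

**Definition 1.1.** A mapping $G:E\to E$ is *admissible* if there are $L,\kappa>0$ such that
$$\|Gx-Gy\|\le L\|x-y\|,\qquad \langle Gx-Gy,J(x-y)\rangle\ge\kappa\|x-y\|^2,\qquad x,y\in E. \tag{1.2}$$

Following Cai and Hu [1], a bounded linear operator $A$ is *strongly positive* with coefficient $\bar\gamma>0$ if $\langle Ax,Jx\rangle\ge\bar\gamma\|x\|^2$ for all $x$ and
$$\|aI-bA\|=\sup_{\|x\|\le1}|\langle(aI-bA)x,Jx\rangle|,\qquad a\in[0,1],\ b\in[-1,1]. \tag{1.3}$$
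If $f$ is an $\alpha$-contraction and $0<\gamma<\bar\gamma/\alpha$, then $G=A-\gamma f$ is admissible.

For admissible $G$ and a nonempty closed convex set $\Omega$, consider the following problem. Find $x\in\Omega$ such that
$$\langle Gx,J(z-x)\rangle\ge0,\qquad z\in\Omega. \tag{1.4}$$
By (1.2) there is at most one solution. When it exists, we denote it by $x_\Omega$.

Problem (1.4) identifies the limit of many iterative methods. The case $G=I-u$ occurs in Reich's theorem [2], and the case $G=I-f$ in Moudafi's viscosity method [3]. Marino and Xu [4] treated $G=A-\gamma f$ in Hilbert spaces by the iteration
$$x_{n+1}=\alpha_n\gamma f(x_n)+(I-\alpha_nA)Tx_n, \tag{1.5}$$
where $T$ is nonexpansive and $\Omega=F(T)$. When $A=A^*$ and $\gamma f=\nabla h$, the limit minimizes
$$\Phi(x)=\tfrac12\langle Ax,x\rangle-h(x) \tag{1.6}$$
over $\Omega$. Thus one function, known before $\Omega$ is, tells us which fixed point the method will choose.

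Cai and Hu [1] obtained $x_{F(T)}$ as the limit of the implicit form of (1.5) in reflexive smooth spaces with a weakly sequentially continuous duality mapping. Kamraksa and Wangkeeree [5] applied the method to a system of two variational inclusions. Their introduction describes the resulting variational inequality as the optimality condition of a minimization problem in a Banach space, but no function is exhibited. In their Theorem 3.4 the step-size conditions force $\Omega$ to be a singleton. For the rule (1.4) in general, however, their description raises a question: *what replaces (1.6)?*

**Definition 1.2.** A function $\Phi:E\to\mathbb R$ is

(i) an *objective* for $G$ if $x_\Omega$ is the unique minimizer of $\Phi$ on $\Omega$ whenever $x_\Omega$ exists;

(ii) a *weak objective* for $G$ if $\Phi(x_\ell)\le\Phi(y)$ for every line $\ell$ and every $y\in\ell$.

In every Banach space, lines and segments are fixed point sets of nonexpansive mappings. Our negative results use only these sets and singletons.

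For $G=I-u$, two candidates are classical. The distance $\|\cdot-u\|$ is a weak objective precisely when Birkhoff orthogonality is symmetric, which in dimension at least three characterizes Hilbert spaces [6]. The failure of this candidate does not settle the question: Karlovitz [7] showed that in a plane a second norm, now called the antinorm [8], does the job. Arbitrary functions were considered in a related problem by Baillon, Combettes, and Cominetti [9]. They proved that cycles of three or more projections in a Hilbert space have no variational characterization, whereas cycles of two projections have one [10].

We prove that in a non-Hilbert space of dimension at least three, every weak objective of every admissible $G$ is constant outside the zero of $G$ (Theorem 3.4). Assuming also strict convexity, we classify the affine mappings that have an objective (Theorem 3.5) and settle the problem of [9] for sunny nonexpansive retractions (Corollary 3.7). Theorem 3.8 treats approximate minimization for $G=I-u$. The use of chains of comparisons comes from revealed preference theory [11, 12], and polygonal spirals play a similar role in [9].

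## 2. Preliminaries

We shall use the following known results.

**Lemma 2.1** (see [13, Theorem 13.1]). *An admissible mapping is a homeomorphism of $E$ onto $E$.*

We write $x^*=G^{-1}(0)$.

**Lemma 2.2** (see [14]). *A retraction $Q_C$ of $E$ onto a closed convex set $C$ is sunny and nonexpansive if and only if $\langle u-Q_Cu,J(z-Q_Cu)\rangle\le0$ for all $u\in E$ and $z\in C$.*

Let $\mathcal R$ be the family of closed convex sets admitting such a retraction. For $C\in\mathcal R$ and $G=I-u$ we have $x_C=Q_Cu$.

**Lemma 2.3** (Blaschke, James; see [6]). *Let $X$ be a three-dimensional normed space. Suppose that for each $g\ne0$ there is a two-dimensional subspace $H$ with $\|d+tg\|\ge\|d\|$ for all $d\in H$ and $t\in\mathbb R$. Then $X$ is a Hilbert space.*

**Lemma 2.4** (Fenchel, Bunt; see [15]). *If $K\subset\mathbb R^n$ is connected, each point of its convex hull is a convex combination of at most $n$ points of $K$.*

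**Lemma 2.5** (Gołąb; see [16]). *The unit circle of a normed plane has length at most $8$ in that norm.*

Following Amir and Franchetti [17], $E$ is *Q-convex* unless, for every $n\ge1$ and $\varepsilon>0$, there are $v_0,\dots,v_n$ in the closed unit ball with
$$\|v_0+\dots+v_{k-1}-v_k\|\ge k+1-\varepsilon,\qquad 1\le k\le n. \tag{2.1}$$

**Lemma 2.6** (see [17]). *A Q-convex Banach space is superreflexive.*

**Lemma 2.7** (see [18]). *Let $1<p<\infty$ and $1/p+1/q=1$. Every real $\xi\in L^p$ on a probability space satisfies $\|\xi-\mathbb E\xi\|_p\le C_p\|\xi\|_p$, where*
$$C_p=\max_{0<t<1}\big(t^{p-1}+(1-t)^{p-1}\big)^{1/p}\big(t^{q-1}+(1-t)^{q-1}\big)^{1/q}. \tag{2.2}$$

**Lemma 2.8.** *Let $G$ be admissible.*

(i) *The point $x_\Omega$ exists for every line and every segment $\Omega$. If $\ell$ is a line with direction $d$, then $\langle G(x_\ell+td),Jd\rangle$ has the sign of $t$.*

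(ii) *If $x_\Omega$ exists, $y\in\Omega\setminus\{x_\Omega\}$, and $\ell$ is the line through these two points, then $x_\Omega\in[x_\ell,y)$.*

*Consequently, a function that increases strictly along both half-lines of $\ell$ starting at $x_\ell$, for every line $\ell$, is an objective.*

*Proof.* For a unit vector $d$, the continuous function $\varphi(t)=\langle G(a+td),Jd\rangle$ satisfies $\varphi(t)-\varphi(s)\ge\kappa(t-s)$ for $t>s$. It therefore has exactly one zero. On a closed interval of parameters, (1.4) is solved by the parameter nearest to this zero. Both assertions follow. ∎

In particular, points, segments, and lines belong to $\mathcal R$.

**Lemma 2.9** (see [7, 8]). *If $\dim E=2$ and $\rho(x)=\max_{\|y\|\le1}|\det(x,y)|$, then $\rho(\cdot-u)$ is an objective for $I-u$.*

*Proof.* Take $u=0$. The space $(E,\rho)$ is isometric to $E^*$, so it is strictly convex. Let $\ell$ have unit direction $d$, and suppose that $x=x_\ell\ne0$. The functionals $\det(x,\cdot)$ and $Jd$ both vanish at $x$, so they are proportional. Hence
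$$\rho(x)=|\det(x,d)|=|\det(x+td,d)|\le\rho(x+td).$$
The inequality is trivial if $x_\ell=0$. Strict convexity and Lemma 2.8 finish the proof. ∎

## 3. Main Results

Fix an admissible mapping $G$. Write
$$x\to y\quad\text{if}\quad\langle Gx,J(y-x)\rangle=0. \tag{3.1}$$
For $x\ne y$, this says that $x=x_\ell$ for the line $\ell$ through $x$ and $y$. Write $x\preceq y$ if there is a finite chain $x\to z_1\to\dots\to y$. Every weak objective satisfies $\Phi(x)\le\Phi(y)$ whenever $x\preceq y$.

We first show that chains can always lead far away from $x^*$. We then show that in a non-Hilbert space of dimension at least three they can also lead back.

**Lemma 3.1.** *If $\langle Gx,J(y-x)\rangle\ge0$, then $x\to z\to y$ for some $z\in E$.*

*Proof.* The odd continuous function $d\mapsto\langle Gx,Jd\rangle$ vanishes at some point $d$ of the connected unit sphere. Put $z_t=x+td$, so that $x\to z_t$ for all $t$. The continuous function $\psi(t)=\langle Gz_t,J(y-z_t)\rangle$ satisfies $\psi(0)\ge0$. For large $t$, (1.2) gives
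$$\psi(t)\le\|Gy\|\,\|y-z_t\|-\kappa\|y-z_t\|^2<0.$$
Take $z=z_t$ with $\psi(t)=0$. ∎

**Lemma 3.2.** *Let $N=\lceil8(L+\kappa)/\kappa\rceil$. If $\|y-x^*\|\ge2^N\|x-x^*\|$, then there is a chain from $x$ to $y$ with at most $2N+2$ links.*

*Proof.* After a translation, $x^*=0$. Since $0\to y$, we may assume $x\ne0$. Put $\tau=\kappa/(L+\kappa)$. We claim that
$$\|w'-2w\|\le\tau\|w\|\quad\Longrightarrow\quad\langle Gw,J(w'-w)\rangle\ge0. \tag{3.2}$$
Indeed, $v=2w-w'$ satisfies $w'-w=w-v$ and $\|v\|\le\tau\|w\|$. Thus
$$\langle Gw,J(w-v)\rangle\ge\|w-v\|\big(\kappa\|w-v\|-\|Gv\|\big)\ge\|w-v\|\big(\kappa(1-\tau)-L\tau\big)\|w\|=0.$$

By Lemma 2.5, there are unit vectors $b_0=x/\|x\|,b_1,\dots,b_N=y/\|y\|$ with $\|b_{k+1}-b_k\|\le4/N\le\tau/2$. Put $w_k=2^k\|x\|b_k$. Then (3.2) applies to each pair $w_k,w_{k+1}$. Moreover, $y-w_N$ is a nonnegative multiple of $w_N$, so $\langle Gw_N,J(y-w_N)\rangle\ge0$. Apply Lemma 3.1 to these $N+1$ steps. ∎

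**Lemma 3.3.** *If $\dim E\ge3$ and $E$ is not a Hilbert space, then there are $g,d_1,d_2,d_3\in E$ with*
$$d_1+d_2+d_3=0,\qquad\langle g,Jd_i\rangle>0\quad(i=1,2,3). \tag{3.3}$$

*Proof.* Choose a three-dimensional subspace $X$ in which the parallelogram law fails. Choose $g\in X\setminus\{0\}$ for which no subspace $H$ as in Lemma 2.3 exists. The set
$$K=\{d\in X:\langle g,Jd\rangle>0\}$$
is an open cone in $X$ containing $g$. The function $t\mapsto\langle g,J(d+tg)\rangle$ is nondecreasing, being the derivative of $\frac12\|d+tg\|^2$. Hence $K$ is star-shaped about $g$, and so it is connected.

Suppose that $0\notin\operatorname{conv}K$. Then some linear functional $\phi$ on $X$ is positive on $K$. If $d\in\ker\phi$, neither $d$ nor $-d$ belongs to $K$, so $\langle g,Jd\rangle=0$. By convexity, $\|d+tg\|\ge\|d\|$ for all $t$. This contradicts the choice of $g$.

By Lemma 2.4, zero is therefore a convex combination of at most three points of $K$. Three positive weights are necessary, because $0\notin K$ and $K\cap(-K)=\emptyset$. Absorbing the weights into the points gives (3.3). ∎

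**Theorem 3.4.** *Let $E$ be a smooth Banach space of dimension at least three that is not a Hilbert space. Let $G$ be admissible, with zero $x^*$. Then the following hold.*

(i) *There are distinct points $a_1,a_2,a_3$ such that $a_i$ solves (1.4) on $[a_i,a_{i+1}]$ for $i=1,2,3$, where $a_4=a_1$.*

(ii) *We have $x\preceq y$ for all $x\in E$ and all $y\ne x^*$.*

*In particular, $G$ has no objective, and every weak objective is constant on $E\setminus\{x^*\}$.*

*Proof.* Take $g,d_1,d_2,d_3$ from Lemma 3.3 and define
$$c(t)=G^{-1}(tg),\qquad t>0.$$
This curve is continuous, and (1.2) gives
$$t\|g\|/L\le\|c(t)-x^*\|\le t\|g\|/\kappa. \tag{3.4}$$

Fix $t>0$. By (3.3) and continuity, there is $\delta>0$ such that
$$\langle Gz,J(d_i+v)\rangle>0\quad\text{whenever }\|z-c(t)\|<\delta,\ \|v\|<\delta,\ i=1,2,3.$$
Choose $s\in(0,1)$ with $s(\|d_1\|+\|d_2\|)<\delta/2$. For $x,y$ in the open ball with center $c(t)$ and radius $s\delta/2$, put
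$$a_1=x,\qquad a_2=x+sd_1,\qquad a_3=x+s(d_1+d_2),\qquad a_4=y.$$
The first three points lie within $\delta$ of $c(t)$. Also $a_4-a_3=s(d_3+v)$, where $v=(y-x)/s$ has norm less than $\delta$. Therefore
$$\langle Ga_i,J(a_{i+1}-a_i)\rangle>0,\qquad i=1,2,3. \tag{3.5}$$
Taking $x=y$ proves (i).

By (3.5) and Lemma 3.1, $x\preceq y$ for any two points of this ball. Call $t,t'>0$ equivalent if $c(t)\preceq c(t')\preceq c(t)$. We have shown that the equivalence classes are open. Since $(0,\infty)$ is connected, there is only one class.

Now let $x\in E$ and $y\ne x^*$. By (3.4) and Lemma 3.2, we have $x\preceq c(t)$ for large $t$ and $c(t')\preceq y$ for small $t'$. Hence $x\preceq c(t)\preceq c(t')\preceq y$. ∎

Only transitivity and antisymmetry of the order of values are needed for the last assertion of the theorem. It therefore holds for functions with values in any partially ordered set, including lexicographic objectives.

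We next treat affine mappings $Gx=B(x-x^*)$. Suppose first that $E$ is a smooth strictly convex plane. Fix a basis $e_1,e_2$ and put $e(\theta)=e_1\cos\theta+e_2\sin\theta$. Since $J$ is a homogeneous homeomorphism, the set $\{d:\langle Be(\theta),Jd\rangle=0\}$ is a line depending continuously on $\theta$. It does not contain $e(\theta)$. Hence there is a unique function $\omega$, which is continuous and $\pi$-periodic, such that
$$\big\langle Be(\theta),J\big(e'(\theta)+\omega(\theta)e(\theta)\big)\big\rangle=0.$$
Define
$$\chi(B)=\int_0^\pi\omega(\theta)\,d\theta. \tag{3.6}$$

**Theorem 3.5.** *Let $E$ be smooth and strictly convex with $\dim E\ge2$, and let $Gx=B(x-x^*)$ be admissible, with $B$ linear. Then $G$ has an objective if and only if one of the following holds:*

(a) *$E$ is a Hilbert space and $B=B^*$;*

(b) *$\dim E=2$ and $\chi(B)=0$.*

*In these cases $\rho(\cdot-x^*)$ is an objective for some equivalent norm $\rho$. In all other cases every weak objective is constant on $E\setminus\{x^*\}$.*

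*Proof.* Take $x^*=0$. In case (a), use $\rho(x)=\langle Bx,x\rangle^{1/2}$.

Let $\dim E=2$ and $x=re(\theta)$ with $r>0$. The function $d\mapsto\langle Bx,Jd\rangle$ is odd, vanishes exactly on a line, and is positive at $x$. Thus, for $d=\xi e(\theta)+\eta e'(\theta)$,
$$\operatorname{sgn}\langle Bx,Jd\rangle=\operatorname{sgn}\big(\xi-\omega(\theta)\eta\big). \tag{3.7}$$

If $\chi(B)=0$, then
$$\rho(re(\theta))=r\exp\Big(-\int_0^\theta\omega\Big),\qquad r\ge0,$$
is well defined, even, and positively homogeneous. Away from zero it is positive and of class $C^1$, and its derivative at $x$ in the direction $d$ has the sign (3.7). By Lemma 2.8, $\rho$ increases strictly away from $x_\ell$ on every line $\ell$, so it is an objective. Its sublevel sets are then convex, so it is a norm.

If $\chi(B)\ne0$, put $\sigma=-\operatorname{sgn}\chi(B)$, choose $0<\varepsilon<|\chi(B)|/\pi$, and consider
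$$c(t)=\exp\Big(\varepsilon t+\int_0^{\sigma t}\omega\Big)e(\sigma t),\qquad0\le t\le2\pi.$$
By (3.7), $\langle Bc(t),Jc'(t)\rangle>0$. By compactness, every sufficiently fine partition satisfies $\langle Bc(t_k),J(c(t_{k+1})-c(t_k))\rangle>0$ for all $k$. Lemma 3.1 gives
$$e_1\preceq se_1,\qquad s=\exp\big(2\pi\varepsilon-2|\chi(B)|\big)<1. \tag{3.8}$$
The relation $\preceq$ is invariant under dilations, so $te_1\preceq s^nte_1$ for all $t>0$ and $n\ge1$. Given $x$ and $y\ne0$, choose first $t$ and then $n$ large. Lemma 3.2 yields
$$x\preceq te_1\preceq s^nte_1\preceq y. \tag{3.9}$$

Next let $E$ be a Hilbert space and $B\ne B^*$. Choose orthonormal $e_1,e_2$ with
$$k=\tfrac12\big(\langle Be_1,e_2\rangle-\langle Be_2,e_1\rangle\big)\ne0,$$
and put $b(\theta)=\langle Be(\theta),e(\theta)\rangle>0$. Then $\langle Be,e'\rangle=b'/2+k$. In the span of $e_1,e_2$, formula (3.7) holds with $\omega=-(b'/2+k)/b$, and
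$$\int_0^\pi\omega=-k\int_0^\pi\frac{d\theta}{b(\theta)}\ne0.$$
The same spiral gives (3.8), and (3.9) follows for all $x\in E$ and $y\ne0$.

The remaining case is Theorem 3.4. ∎

**Corollary 3.6.** *In a smooth strictly convex plane, $A-\gamma f$ has an objective whenever $A$ is strongly positive and $f$ is constant.*

*Proof.* Let $[c-r,c+r]$ be the range of $\langle Ax,Jx\rangle$ on the unit sphere. By (1.3) and homogeneity, $\|A-cI\|=r$. If $r=0$, apply Lemma 2.9.

Otherwise $U=(A-cI)/r$ has norm one, and there are unit vectors $e_1,e_2$ with $\langle Ue_1,Je_1\rangle=1$ and $\langle Ue_2,Je_2\rangle=-1$. Strict convexity gives $Ue_1=e_1$ and $Ue_2=-e_2$. Thus $U^2=I$, and $U$ is an isometry commuting with $A$. It follows that $\langle AUx,JUd\rangle=\langle Ax,Jd\rangle$. In the basis $e_1,e_2$ this gives $\omega(-\theta)=-\omega(\theta)$, so $\chi(A)=0$. ∎

A *cycle* of $C_1,\dots,C_m\in\mathcal R$ is a tuple $(y_1,\dots,y_m)$ with $y_i=Q_{C_i}y_{i+1}$, indices being taken modulo $m$. For $m=2$, cycles are the solutions of the system of variational inclusions in [5] with $\Psi_i=0$, $\rho_i=1$, and $M_i=Q_{C_i}^{-1}-I$.

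**Corollary 3.7.** *Let $E$ be smooth and strictly convex with $\dim E\ge2$, and let $m\ge2$. The following are equivalent.*

(a) *There is $\Phi:E^m\to\mathbb R$ whose minimizers on $C_1\times\dots\times C_m$ are exactly the cycles, for all $C_1,\dots,C_m\in\mathcal R$.*

(b) *We have $m=2$, and $E$ is a Hilbert space or a plane.*

*Proof.* Assume (b). Let $\rho$ be the Hilbert norm or the antinorm, respectively. In both cases $\rho$ is smooth, and $Q_C$ is the nearest point mapping for $\rho$. Cycles are therefore the pairs that minimize the differentiable convex function $\rho(y_1-y_2)^2$ in each variable separately. By the first-order condition, these are its minimizers on $C_1\times C_2$.

Assume (a). If $m=2$, take $C_2=\{0\}$. Then $\Phi(\cdot,0)$ is uniquely minimized at $Q_C0$ on every segment $C$. Theorem 3.4(i), with $G=I$, gives (b).

Suppose that $m\ge3$. Fix $v\ne0$, and let $V_i\in E^m$ have $v$ in position $i$ and zero elsewhere. Take $C_{i-1}=[0,v]$, $C_i=\{v\}$, and all other sets equal to $\{0\}$. The only cycle is $V_{i-1}+V_i$. Taking instead $C_{i-1}=\{v\}$ and $C_i=[0,v]$ gives the only cycle $V_{i-1}$. Hence
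$$\Phi(V_{i-1})<\Phi(V_{i-1}+V_i)<\Phi(V_i)$$
for every $i$ modulo $m$, which is impossible. ∎

We finally consider approximate minimization for $G=I-u$. After a translation, $G=I$. For a unit vector $d$, the solution of (1.4) on the line $y+\mathbb Rd$ is
$$P_dy=y-\langle y,Jd\rangle d.$$
Let $\lambda(E)$ be the infimum of the numbers $\lambda\ge1$ for which some positively homogeneous $\Phi:E\to[0,\infty)$, not identically zero, satisfies
$$\Phi(P_dy)\le\lambda\Phi(y),\qquad y\in E,\ \|d\|=1. \tag{3.10}$$
Homogeneity of degree one fixes the scale, since otherwise $\Phi$ could be replaced by a small power of itself. Neither continuity nor convexity is required.

**Theorem 3.8.** *Let $E$ be a smooth Banach space with $\dim E\ge2$. Then $1\le\lambda(E)\le2$, and the following hold.*

(i) *For every $\lambda>\lambda(E)$ there is an equivalent norm $\Phi$ such that*
$$\Phi(Q_Cu-u)\le\lambda\inf_{y\in C}\Phi(y-u),\qquad C\in\mathcal R,\ u\in E.$$

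(ii) *We have $\lambda(E)=1$ if and only if $E$ is a Hilbert space or a plane.*

(iii) *We have $\lambda(E)<2$ if and only if $E$ is Q-convex. In particular, $\lambda(E)=2$ if $E$ is not superreflexive.*

(iv) *If $E=L^p(\mu)$ is infinite-dimensional and $1<p<\infty$, then $\lambda(E)=C_p$. The infimum is attained by the norm of $E$.*

*Proof.* Put $r_n=\sup\|P_{d_n}\cdots P_{d_1}\|$, the supremum being over unit vectors $d_1,\dots,d_n$. Each $P_d$ is a nonzero linear projection of norm at most $2$, so $1\le r_n\le2^n$. Since $r_{n+k}\le r_nr_k$, we may define $r=\lim r_n^{1/n}=\inf r_n^{1/n}$. We first prove that
$$\lambda(E)=r. \tag{3.11}$$

For $\lambda>r$, the construction of Rota and Strang [19],
$$\Phi(x)=\sup_{n\ge0}\ \sup_{d_1,\dots,d_n}\lambda^{-n}\|P_{d_n}\cdots P_{d_1}x\|, \tag{3.12}$$
gives an equivalent norm satisfying (3.10).

Conversely, let $\Phi$ be any function allowed in (3.10). For unit vectors $a,b$, Lemma 3.2 joins $a$ to $2^Nb$ by at most $2N+2$ links. Hence
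$$\Phi(a)\le\lambda^{2N+2}2^N\Phi(b).$$
Since $\Phi\not\equiv0$, there are $c_1,c_2>0$ with $c_1\|x\|\le\Phi(x)\le c_2\|x\|$ for all $x$. Thus $r_n\le(c_2/c_1)\lambda^n$, and $r\le\lambda$. This proves (3.11).

(i) Use the norm (3.12) and translate so that $u=0$. For $y\in C\setminus\{x_C\}$, Lemma 2.8(ii) and convexity give
$$\Phi(x_C)\le\max\{\Phi(x_\ell),\Phi(y)\}\le\lambda\Phi(y).$$

(ii) In a Hilbert space or a plane, use the norm or the antinorm. Otherwise fix $y\ne0$. Theorem 3.4(ii) gives $2y\preceq y$, so some product of $n$ projections $P_d$ maps $y$ to $2y$. Hence $r\ge2^{1/n}>1$.

(iii) Suppose that $r=2$, so that $r_n=2^n$ for every $n$. Fix $n$. For $\delta>0$, choose unit vectors $x_0,d_1,\dots,d_n$ such that
$$x_k=x_{k-1}-t_kd_k,\qquad t_k=\langle x_{k-1},Jd_k\rangle,\qquad\|x_n\|\ge2^n-\delta.$$
Changing the signs of the $d_k$, we may assume $t_k\ge0$. Let $\delta\to0$. Since
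$$\|x_k\|\le\|x_{k-1}\|+t_k\le2\|x_{k-1}\|,$$
we have $\|x_k\|=2^k+o(1)$ and $t_k=2^{k-1}+o(1)$ for $1\le k\le n$. Put $t_0=1$, $v_0=x_0$, and $v_k=-d_k$. Then $x_{k-1}=\sum_{i<k}t_iv_i$, and
$$\sum_{i<k}t_i\big(1-\langle v_i,Jd_k\rangle\big)=\sum_{i<k}t_i-t_k=o(1).$$
Each term on the left is nonnegative, so $\langle v_i,Jd_k\rangle\to1$ for $i<k$. Also $\langle-v_k,Jd_k\rangle=1$. Testing with $Jd_k$ gives (2.1) when $\delta$ is small. Thus $E$ is not Q-convex.

Conversely, suppose that $E$ is not Q-convex. Fix $n$ and choose $v_0,\dots,v_{n+1}$ as in (2.1), with $\varepsilon$ small. For $1\le k\le n+1$ there is a functional $\phi_k$ of norm one such that
$$\phi_k(v_i)\ge1-\varepsilon\quad(i<k),\qquad\phi_k(-v_k)\ge1-\varepsilon.$$
Put $w_k=-v_k+\sqrt\varepsilon\sum_{i<k}v_i$ and $d_k=w_k/\|w_k\|$. Then
$$(1-\varepsilon)(1+k\sqrt\varepsilon)\le\|w_k\|=\langle w_k,Jd_k\rangle\le1+\sqrt\varepsilon\sum_{i<k}\langle v_i,Jd_k\rangle.$$
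As $\varepsilon\to0$, it follows that $\langle v_i,Jd_k\rangle\to1$ for $i<k$ and that $\|d_k+v_k\|\to0$. By induction on $k$,
$$P_{d_k}\cdots P_{d_1}v_0=v_0+\sum_{i=1}^k2^{i-1}v_i+o(1).$$
Applying $\phi_{n+1}$ with $k=n$ gives $r_n\ge2^n$. Hence $r=2$. The last assertion follows from Lemma 2.6.

(iv) Let $\|d\|=1$. On $\{d\ne0\}$, consider the probability measure $|d|^p\mu$ and the function $\xi=x/d$. Then $\langle x,Jd\rangle=\mathbb E\xi$, and Lemma 2.7 gives
$$\|P_dx\|^p=\mathbb E|\xi-\mathbb E\xi|^p+\int_{\{d=0\}}|x|^p\,d\mu\le C_p^p\|x\|^p.$$
Thus the norm satisfies (3.10) with $\lambda=C_p$.

For the lower bound, let $t$ attain the maximum in (2.2). In $\ell_p^2$ take $d=(\delta_1,\delta_2)=(t^{1/p},(1-t)^{1/p})$. Then
$$P_d(x_1,x_2)=(\delta_2x_1-\delta_1x_2)\,(\delta_2^{p-1},-\delta_1^{p-1}).$$
This rank-one operator has norm $C_p$, attained at a unit vector $(a,b)$ with $ab\ne0$.

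Let $x\ne0$ be any step function in $L^p[0,1]$. Choose $s$ with $\|x1_{[0,s]}\|=|a|\,\|x\|$. The functions
$$\frac{x1_{[0,s]}}{a\|x\|},\qquad\frac{x1_{(s,1]}}{b\|x\|}$$
form the unit basis of an isometric copy of $\ell_p^2$, in which $x=\|x\|(a,b)$. Hence there is a unit step function $d$ with $\|P_dx\|=C_p\|x\|$. Since $P_dx$ is again a step function, we can repeat this $n$ times.

The finitely many functions involved lie in a subspace isometric to some $\ell_p^k$, and this space embeds isometrically in $E$. The vector $P_dx$ depends only on the norm of the span of $x$ and $d$. Therefore $r_n\ge C_p^n$ in $E$, and (3.11) completes the proof. ∎

**Remark 3.9.** These results go beyond earlier work in the following respects.

(a) The symmetry theorem of [6] rules out the distance to $u$ as an objective for $I-u$. Theorem 3.4 rules out every function for every admissible $G$, so no choice of $A$ and $f$ restores a minimization problem.

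(b) In non-Hilbert smooth strictly convex spaces of dimension at least three, the obstruction found in [9] for three sets already occurs for two.

(c) Lemma 2.7 bounds the loss measured in the $L^p$ norm. Theorem 3.8(iv) shows that in infinite dimensions no other homogeneous function has a smaller loss, although in $\ell_p^2$ the antinorm has none.

We have not classified nonlinear $G$ on Hilbert spaces or planes. There the question is of the same kind as the classical integrability problem [12].

**Example 3.10.** The space $\ell_4^3$ is strictly convex and 2-uniformly smooth, and its duality mapping is weakly sequentially continuous. It thus satisfies all the geometric assumptions of [5]. Take $A=I$, $f=0$, and
$$a_1=(1,3,2),\qquad a_2=(3,2,1),\qquad a_3=(2,1,3).$$
The functional $J(a_2-a_1)$ is a positive multiple of $(8,-1,-1)$, whose value at $a_1$ is $3>0$. The other two sides follow by cyclic permutation of the coordinates. The method therefore selects $a_1$ from $[a_1,a_2]$, $a_2$ from $[a_2,a_3]$, and $a_3$ from $[a_3,a_1]$. An objective would have to satisfy
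$$\Phi(a_1)<\Phi(a_2)<\Phi(a_3)<\Phi(a_1).$$

## References

[1] G. Cai and C. S. Hu, "Strong convergence theorems of a general iterative process for a finite family of $\lambda_i$-strict pseudo-contractions in $q$-uniformly smooth Banach spaces," *Comput. Math. Appl.* 59 (2010), 149–160.

[2] S. Reich, "Strong convergence theorems for resolvents of accretive operators in Banach spaces," *J. Math. Anal. Appl.* 75 (1980), 287–292.

[3] A. Moudafi, "Viscosity approximation methods for fixed-points problems," *J. Math. Anal. Appl.* 241 (2000), 46–55.

[4] G. Marino and H.-K. Xu, "A general iterative method for nonexpansive mappings in Hilbert spaces," *J. Math. Anal. Appl.* 318 (2006), 43–52.

[5] U. Kamraksa and R. Wangkeeree, "A general iterative process for solving a system of variational inclusions in Banach spaces," *J. Inequal. Appl.*, 2010.

[6] R. C. James, "Inner products in normed linear spaces," *Bull. Amer. Math. Soc.* 53 (1947), 559–564.

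[7] L. A. Karlovitz, "The construction and application of contractive retractions in 2-dimensional normed linear spaces," *Indiana Univ. Math. J.* 22 (1972), 473–481.

[8] H. Martini and K. J. Swanepoel, "Antinorms and Radon curves," *Aequationes Math.* 72 (2006), 110–138.

[9] J.-B. Baillon, P. L. Combettes, and R. Cominetti, "There is no variational characterization of the cycles in the method of periodic projections," *J. Funct. Anal.* 262 (2012), 400–408; arXiv:1102.1378.

[10] W. Cheney and A. A. Goldstein, "Proximity maps for convex sets," *Proc. Amer. Math. Soc.* 10 (1959), 448–450.

[11] H. S. Houthakker, "Revealed preference and the utility function," *Economica* 17 (1950), 159–174.

[12] P. A. Samuelson, "The problem of integrability in utility theory," *Economica* 17 (1950), 355–385.

[13] K. Deimling, *Nonlinear Functional Analysis*, Springer, 1985.

[14] S. Reich, "Asymptotic behavior of contractions in Banach spaces," *J. Math. Anal. Appl.* 44 (1973), 57–70.

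[15] J.-B. Hiriart-Urruty and C. Lemaréchal, *Fundamentals of Convex Analysis*, Springer, 2001.

[16] A. C. Thompson, *Minkowski Geometry*, Cambridge University Press, 1996.

[17] D. Amir and C. Franchetti, "The radius ratio and convexity properties in normed linear spaces," *Trans. Amer. Math. Soc.* 282 (1984), 275–291.

[18] C. Franchetti, "The norm of the minimal projection onto hyperplanes in $L^p[0,1]$ and the radial constant," *Boll. Un. Mat. Ital. B* (7) 4 (1990), 803–821.

[19] G.-C. Rota and G. Strang, "A note on the joint spectral radius," *Indag. Math.* 22 (1960), 379–381.
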